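# Tipping Fractions with Many Controls

Claude

*Autonomous unpublished manuscript*

How many controls can a regression contain before its population tipping fraction can no longer be learned at the usual rate? For Gaussian controls, the answer is $N^{3/5}$. With $d$ controls, the minimax error is $N^{-1/2}+(d/N)^{5/4}$ up to logarithms, and we construct a uniformly valid confidence interval below the threshold. The outcome and the regressor may depend on the controls nonlinearly and heteroskedastically, and no density is assumed to be smooth. The estimator rests on an entropy argument: the nonlinear effect of a change in the control adjustment is nearly determined by its size and a few of its coordinates. Under a standard lattice assumption, no polynomial-time estimator keeps the root-$N$ rate beyond $d=N^{1/2}$. With stratum indicators as controls, no estimator does.

## 1 Introduction

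A regression coefficient can remain root-$N$ estimable when the number of controls is proportional to the sample size (Cattaneo, Jansson, and Newey, 2018). The share of the population on which its sign depends is harder to learn.

Konrad and Kuschnig (2026) formalize that share as the *population tipping fraction*: the least mass whose removal overturns the conclusion when the control adjustments keep their full-population values. They estimate it by sorting fitted support scores and prove asymptotic normality for a fixed number of controls. With $d$ controls, each fitted score carries an error of order $\sqrt{d/N}$. Sorting can turn these errors into an error of order $d/N$, which overtakes the standard error near $d=\sqrt N$. Designs of this shape are common, and their STAR regression has 729 rows and 32 columns. We ask whether this barrier belongs to the estimator or to the problem.

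### 1.1 Contributions

Table 1 gives the answer. For Gaussian controls the barrier is computational, and the statistical threshold lies at $N^{3/5}$.

TABLE 1: The cost of $d$ controls, omitting factors $N^{o(1)}$

| Controls | Estimators | Best error beyond $N^{-1/2}$ | Threshold for $d$ | Result |
|---|---|---|---|---|
| Gaussian | All | $(d/N)^{5/4}$ | $N^{3/5}$ | Theorems 1 and 2 |
| Gaussian | Polynomial time | $d/N$ | $N^{1/2}$ | Theorem 3 (conditional) |
| Strata | All | at least $d/N$ | at most $N^{1/2}$ | Proposition 1 |

The main construction gives up on locating the true adjustment more precisely than least squares does. It finds a different adjustment that has nearly the same nonlinear effect on the tipping criterion. This is possible because a rounded observation of the regressor and outcome carries only $O(\log N)$ nats about the controls. Outside a low-dimensional subspace, all directions in control space are therefore nearly interchangeable. It suffices to match the true adjustment inside that subspace and to match its distance from a pilot fit.

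### 1.2 Related literature

Sample deletion audits condition on the observed data (Broderick, Giordano, and Meager, 2020; Moitra and Rohatgi, 2023; Rubinstein and Hopkins, 2025). Azar, Feldman, and Nadler (2025) bound sample movements in growing dimension. The closest population results are those of Mafusalov, Shapiro, and Uryasev (2018) for known scores and Konrad and Kuschnig (2026) for fixed $d$.

Distortion of residuals by many regressors is studied by Mammen (1996) and El Karoui and Purdom (2018). Bias corrections are available for smooth two-step estimators (Cattaneo, Jansson, and Ma, 2019) and for projection coefficients (Chang, Kuchibhotla, and Rinaldo, 2023). For a functional of a $d$-dimensional Gaussian mean with $s$ derivatives, the worst-case error is $N^{-1/2}+(d/N)^{s/2}$ (Koltchinskii and Zhilova, 2021). A bounded score density supplies only second-order control, which points to $\sqrt N$. We show that the tipping fraction behaves as if $s=5/2$.

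Several tools are borrowed. The entropy increment follows regularity and pinning lemmas (Frieze and Kannan, 1999; Tao, 2006; Raghavendra and Tan, 2012). Multiplying estimates from independent folds follows Newey and Robins (2018). Oscillating alternatives are standard in deconvolution (Fan, 1991), and our reduction begins with the rejection-sampling idea of Bruna et al. (2021). Diakonikolas et al. (2025) and Compton and Schramm (2026) give statistical-query evidence for computational gaps in estimating the whole regression vector.

**Roadmap.** Section 2 defines the target and the model. Section 3 develops the estimator and interval, and Section 4 gives the lower bounds. Section 5 discusses scope. The Appendix contains the proofs.

## 2 The Tipping Fraction and the Model

### 2.1 Support scores and the crossing

We observe $N$ i.i.d. copies of $(y,w,z)$ with $z\in\mathbb R^d$. The conclusion is that the projection coefficient on $w$ exceeds a fixed floor $b$. Write

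$$Y=(w,\ y-bw)',\qquad \Sigma=\mathbb E[zz'],\qquad B_0=\Sigma^{-1}\mathbb E[zY'],\qquad \varepsilon=Y-B_0'z .$$

With $q(x)=x_1x_2$, the support score is $q=q(\varepsilon)$ and the tipping fraction is

$$p^\dagger=\min\{\mathbb E D:\ 0\le D\le1,\ \mathbb E[(1-D)q]\le0\}.$$

For $\xi>0$, define

$$g_\xi(x)=\min\{q(x)/\xi,\,1\},\qquad \dot g_\xi(x)=\xi^{-1}(x_2,x_1)'\,\mathbf 1\{q(x)\le\xi\},\qquad \Lambda(\xi)=\mathbb E g_\xi(\varepsilon).$$

Suppose the cutoff $\xi_*>0$ solves $\mathbb E[q\mathbf 1\{q\le\xi_*\}]=0$. Every feasible $D$ has $\mathbb ED\ge\Lambda(\xi)$, because $D+(1-D)q/\xi\ge g_\xi(\varepsilon)$. The rule $D=\mathbf 1\{q>\xi_*\}$ attains equality at $\xi_*$. This gives the known dual formula

$$p^\dagger=\Lambda(\xi_*)=\max_{\xi>0}\Lambda(\xi).\tag{1}$$

In this notation, the fixed-$d$ influence function of Konrad and Kuschnig is

$$\psi=g_{\xi_*}(\varepsilon)-p^\dagger-z'\Sigma^{-1}A_*\varepsilon,\qquad A_*=\mathbb E[z\,\dot g_{\xi_*}(\varepsilon)'].\tag{2}$$

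### 2.2 Assumptions

Fix a search range $\Xi=[\xi_-,\xi_+]\subset(0,\infty)$ containing $[1,2]$, and a constant $K$ that is sufficiently large given $\Xi$. We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for the operator norm.

**Assumption 1** (Tails and regular crossing)**.**

(a) $\mathbb E\exp(|\varepsilon|/K)\le2$.

(b) *The cutoff $\xi_*$ lies in $\Xi$, and $q$ has a density with values in $[1/K,K]$ on $[\xi_-/2,\,2\xi_+]$.*

(c) $\mathrm{Var}(\psi)\ge1/K$.

**Assumption 2** (Controls)**.** *After an unknown invertible linear change of coordinates:*

(a) *$\mathbb E[zz']=I$, $\mathrm{Var}(|z|^2)\le Kd$, and $\mathbb E\exp\{(u'z)^2/K^2\}\le2$ for every unit vector $u$.*

(b) *$z=(z_a,z_b)$, where $\dim z_a\le K$ and the law of $z_b$ has Kullback–Leibler divergence at most $K\log N$ from $\mathrm N(0,I)$.*

An intercept together with Gaussian controls of unknown mean and covariance satisfies Assumption 2. The block $z_a$ can also hold a few discrete controls. Assumption 1(b) concerns only the marginal law of the score, and we impose no model for $(w,y)$ given $z$. Let $\mathcal P$ be the class of laws satisfying both assumptions.

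Since $\Lambda'(\xi)=-\xi^{-2}\mathbb E[q\mathbf 1\{q\le\xi\}]$, Assumption 1(b) implies

$$c(\xi-\xi_*)^2\le p^\dagger-\Lambda(\xi)\le C(\xi-\xi_*)^2\qquad(\xi\in\Xi).\tag{3}$$

Constants $c,C>0$ depend only on $(K,\Xi)$ and may change between occurrences.

## 3 Inference with Many Controls

### 3.1 The matched-adjustment estimator

If $d<\sqrt N$, append independent standard normal controls until $d=\lceil\sqrt N\rceil$. This changes neither $p^\dagger$ nor $\psi$. Set

$$\delta=\sqrt{d/N},\qquad \rho=\delta\log N,\qquad J=\lceil\sqrt{\delta N}\rceil,$$

and let $\Xi_N$ be a grid of mesh $1/N$ in $\Xi$. Split the sample into four equal folds, dropping at most three observations. Let $P_k$ denote the average over fold $k$, and let $\hat B_k$ be the OLS coefficient of $Y$ on $z$ in that fold.

**Step 1 (Remainder).** Transform $z$ linearly so that $P_1[zz']=I$, and put $\hat x=Y-\hat B_1'z$. For a displacement $\Delta\in\mathbb R^{d\times2}$, define

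$$r_{\xi,\Delta}=g_\xi(\hat x-\Delta'z)-g_\xi(\hat x)+\dot g_\xi(\hat x)'\Delta'z,\qquad \hat R_\xi(\Delta)=P_2\,r_{\xi,\Delta}.$$

We need this remainder at the unknown displacement $\Delta_0=B_0-\hat B_1$.

**Step 2 (Subspace search).** For a subspace $V\subset\mathbb R^d$ with projection $\Pi_V$, write $\Delta\sim_V\bar\Delta$ if $\Pi_V\Delta=\Pi_V\bar\Delta$ and $\Delta'\Delta=\bar\Delta'\bar\Delta$. Among subspaces of dimension $J$, choose $\hat V$ to minimize, within $1/N$,

$$\mathrm{def}(V)=\sup\big\{|\hat R_\xi(\Delta)-\hat R_\xi(\bar\Delta)|:\ \xi\in\Xi_N,\ \Delta\sim_V\bar\Delta,\ |\Delta|\le\rho\big\}.$$

This criterion is continuous in $V$, so the choice can be made measurably. Write $\Pi=\Pi_{\hat V}$.

**Step 3 (Matching).** Put $\Delta_k=\hat B_k-\hat B_1$ for $k=3,4$. Let $\hat\Gamma$ be the positive semidefinite $2\times2$ matrix nearest to $\Delta_3'(I-\Pi)\Delta_4$. Call a matrix with two orthonormal columns a *frame*. For any frame $F$ in $\hat V^\perp$, set

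$$\Delta^*=\Pi\Delta_3+F\hat\Gamma^{1/2}.$$

**Step 4 (Evaluation).** Compute

$$P_2\big[g_\xi(\hat x)-\dot g_\xi(\hat x)'\Delta_3'z\big]+\hat R_\xi(\Delta^*).\tag{4}$$

Let $\hat\Lambda(\xi)$ be the average of (4) over the four cyclic relabelings of the folds. The estimate is $\hat p=\max_{\xi\in\Xi_N}\hat\Lambda(\xi)$, clipped to $[0,1]$, with maximizer $\hat\xi$. Set $\hat p=0$ if any step is undefined.

For the standard error, use one labeling. Let $\hat H$ be the fold-2 OLS coefficient of $\dot g_{\hat\xi}(\hat x)$ on $z$. Let $\hat\sigma^2$ be the fold-3 sample variance of $g_{\hat\xi}(\hat x)-z'\hat H\hat x$.

### 3.2 Rate and confidence interval

**Theorem 1** (Inference up to $N^{3/5}$ controls)**.** *There is a constant $C$ such that the following hold as $N\to\infty$.*

(i) *For every sequence $d=d_N$,*

$$\sup_{P\in\mathcal P}\mathbb P\Big(|\hat p-p^\dagger|>(\log N)^C\big\{N^{-1/2}+(d/N)^{5/4}\big\}\Big)\to0 .$$

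(ii) *If $d\le N^{3/5}/(\log N)^C$, then uniformly over $\mathcal P$,*

$$\sqrt N(\hat p-p^\dagger)=\frac1{\sqrt N}\sum_{i=1}^N\psi_i+o_p(1),\qquad \mathbb P\Big(p^\dagger\in\big[\hat p\pm z_{1-\alpha/2}\,\hat\sigma/\sqrt N\big]\Big)\to1-\alpha .$$

Below the threshold, the estimator thus has the same influence function as in fixed dimension. The proof is in Section A.

## 4 Limits to Inference

The lower bounds use balanced randomized experiments with a correctly specified linear mean and errors independent of the controls. They therefore persist if those restrictions are added to $\mathcal P$.

### 4.1 The statistical threshold

**Theorem 2** (Minimax lower bound)**.** *For all large $N$, all $1\le d\le N/2$ and every estimator $\tilde p$,*

$$\sup_{P\in\mathcal P}\mathbb P\left(|\tilde p-p^\dagger|\ge c\Big\{N^{-1/2}+\frac{(d/N)^{5/4}}{\log N}\Big\}\right)\ge\frac14 .$$

In particular, when $d/\{N^{3/5}(\log N)^{4/5}\}\to\infty$, no 95% interval has both correct coverage and length $O_p(N^{-1/2})$ uniformly over $\mathcal P$.

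### 4.2 The computational threshold

Step 2 is an exhaustive search. The next assumption implies that no efficient substitute exists. Computation is in the usual real-number model with Gaussian sampling.

**Assumption 3** (Continuous learning with errors)**.** *Let $s$ be uniform on the unit sphere of $\mathbb R^m$, and let $x_i\sim\mathrm N(0,I_m)$ and $e_i\sim\mathrm N(0,1)$ be independent. No algorithm running in time polynomial in $m$ distinguishes, with advantage bounded away from zero, the pairs*

$$(x_i,\varphi_i),\qquad \varphi_i=\sqrt{8\pi m}\;s'x_i+e_i \pmod{2\pi},$$

*from pairs in which $\varphi_i$ is uniform and independent of $x_i$.*

This is the problem $\mathrm{CLWE}_{\beta,\gamma}$ of Bruna et al. (2021) with $\gamma=2\sqrt m$ and $\beta=(2\pi)^{-1/2}$. They show that an efficient distinguisher would give an efficient quantum algorithm for approximating worst-case lattice problems within polynomial factors.

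**Theorem 3** (The polynomial-time rate)**.** *Fix $\kappa\in(1/2,1)$ and let $d=\lfloor N^\kappa\rfloor$.*

(i) *The sorting estimator of Konrad and Kuschnig has error at most $(\log N)^C\,d/N$ with probability tending to one, uniformly over $\mathcal P$.*

(ii) *Under Assumption 3, for every $\eta>0$, no polynomial-time estimator satisfies*

$$\sup_{P\in\mathcal P}\mathbb P\big(|\tilde p-p^\dagger|>N^{-\eta}\,d/N\big)\le1/3\qquad\text{for all large }N .$$

For $1/2<\kappa<3/5$, root-$N$ inference is therefore possible but, under Assumption 3, computationally infeasible. Sorting already attains the best polynomial-time exponent.

### 4.3 Many strata

Some restriction on the controls is necessary for Theorem 1.

**Proposition 1** (Stratum indicators)**.** *Replace Assumption 2 by the condition that $z$ contains the indicators of $d\le N/(\log N)^2$ equally likely strata. For large $N$, every estimator has error at least $c\,d/(N\log N)$ with probability at least $1/4$ under some law satisfying Assumption 1.*

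The proofs for this section are in Section B.

## 5 Scope

The bounds identify the exponents but do not match in their logarithmic factors. Only Theorem 3(ii) relies on a hardness assumption. The estimator shows what the data can reveal and is not proposed for routine computation.

The results concern i.i.d. sampling, light tails, a fixed floor and a nonvanishing tipping fraction. They do not cover the target obtained by refitting the controls after exclusion. The rate for general sub-Gaussian controls that violate Assumption 2(b) remains open.

## A Proofs for Inference

Write $X_N\preceq t_N$ if $\sup_{P\in\mathcal P}\mathbb P\{|X_N|>(\log N)^Ct_N\}\to0$ for some $C$. We may assume that $\delta$ is below any fixed negative power of $\log N$, since otherwise the bound in Theorem 1(i) exceeds one. Because $d\ge\sqrt N$, we have $N^{-1/2}\le\delta^2$, and $J\le d-2$ for large $N$.

We repeatedly use *truncation*. A product of boundedly many variables with bounded sub-exponential norms exceeds $(\log N)^C$ with probability at most $N^{-20}$. By Cauchy–Schwarz, that event contributes negligibly to its moments. By Hoeffding's inequality, the averages of $O(N^2)$ such products are simultaneously within $\preceq N^{-1/2}$ of their means.

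### A.1 Least-squares bounds

**Lemma 1** (OLS error)**.** *Use nonrandom coordinates in which $\Sigma$ has eigenvalues in $[1/2,2]$, and put $E_k=\hat B_k-B_0$.*

(i) *Both $\|P_k[zz']-\Sigma\|$ and $|E_k|$ are $O_p(\delta)$.*

(ii) *Simultaneously for any $O(N)$ nonrandom matrices $A$, $\langle A,E_k\rangle\preceq|A|\delta^2$. For a nonrandom projection $\Pi$ of rank $J$, $|\Pi E_k|\preceq\sqrt{J/N}+\delta^2$.*

(iii) *For one nonrandom bounded $A$, $\langle A,E_k\rangle-P_k[z'\Sigma^{-1}A\varepsilon]\preceq\delta^3$.*

*Proof.* It suffices to take $\Sigma=I$. Let $n$ be the fold size, $Q=P_k[zz']-I$ and $S=P_k[z\varepsilon']$. Sub-Gaussian covariance concentration gives $\|Q\|=O_p(\delta)$ (Vershynin, 2012, Theorem 5.39). Since $\mathbb E[z\varepsilon']=0$ and $\|\mathbb E[zz'|\varepsilon|^2]\|\le C$, we have $\mathbb E|S|^2\le Cd/n$ and $\mathbb E|\Pi S|^2\le CJ/n$. Truncation gives $\langle A,S\rangle\preceq|A|N^{-1/2}$ simultaneously. Parts (i) and (ii) follow from

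$$E_k=(I+Q)^{-1}S=S-QS+O_p(\delta^3).$$

For (iii), write $\langle A,QS\rangle=n^{-2}\sum_{i,j}T_{ij}$ with $T_{ij}=\varepsilon_j'A'(z_iz_i'-I)z_j$. For $i\ne j$, $T_{ij}$ has mean zero given either observation and second moment at most $Cd$. These terms contribute $O_p(\sqrt d/n)$. On the diagonal,

$$T_{ii}=(|z_i|^2-d)\,z_i'A\varepsilon_i+(d-1)\,z_i'A\varepsilon_i .$$

The first term has absolute mean at most $C\sqrt d$, and the second is centered. The diagonal therefore contributes $O_p(\sqrt d/n+d/n^{3/2})=O_p(\delta^3)$. □

### A.2 The remainder and its approximate invariance

Condition on fold 1 and use the coordinates of Step 1. By Lemma 1(i), we may assume $\|\Sigma-I\|\le\rho$ and $|\Delta_0|\le\rho$. Write $R_\xi(\Delta)=\mathbb E\,r_{\xi,\Delta}$, and note that $\hat x=\varepsilon+\Delta_0'z$.

**Lemma 2** (Remainder bounds)**.** *Uniformly over $\xi\in\Xi_N$ and $|\Delta|,|\bar\Delta|\le3\rho$,*

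$$\mathbb E\,r_{\xi,\Delta}^2\preceq\delta^3,\qquad R_\xi(\Delta)-R_\xi(\bar\Delta)\preceq\delta\,|\Delta-\bar\Delta|,\qquad \hat R_\xi(\Delta)-R_\xi(\Delta)\preceq\delta^{5/2}.$$

*Moreover, $A_\xi:=\mathbb E[z\dot g_\xi(\hat x)']$ satisfies $|A_\xi-A_*|\preceq\delta+|\xi-\xi_*|$.*

*Proof. Population bounds.* If $x$ and $\bar x$ are within $t$ of $\varepsilon$, then

$$|\dot g_\xi(\bar x)-\dot g_\xi(x)|\le C|\bar x-x|+C|x|\,\mathbf 1\{|q(\varepsilon)-\xi|\le t(|\varepsilon|+t)\}.\tag{5}$$

Take $x=\hat x$ and $\bar x=\hat x-\Delta'z$ for a fixed $\Delta$. Truncation gives $t\preceq\delta$ and $|\varepsilon|\preceq1$. By Assumption 1(b), the indicator then has probability $\preceq\delta$.

The function $g_\xi$ is absolutely continuous along lines, with derivative given by $\dot g_\xi$ almost everywhere. With $\Delta_s=\bar\Delta+s(\Delta-\bar\Delta)$, it follows that

$$r_{\xi,\Delta}-r_{\xi,\bar\Delta}=-\int_0^1\{\dot g_\xi(\hat x-\Delta_s'z)-\dot g_\xi(\hat x)\}'(\Delta-\bar\Delta)'z\,ds .$$

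Inequality (5) and truncation give the Lipschitz bound and, at $\bar\Delta=0$, the second-moment bound. Changing $\xi$ to $\xi_*$ widens the band in (5) by $|\xi-\xi_*|$ and adds $C|x||\xi-\xi_*|$. Multiplying by $|u'z|$ for a fixed unit vector $u$ and taking expectations bounds $A_\xi-A_*$.

*Uniform deviation.* Multiply $r_{\xi,\Delta}$ by $\mathbf 1\{|\hat x|\le C\log N\}$. This changes $R$ by $O(N^{-2})$ and, with probability tending to one, leaves $\hat R$ unchanged. The truncated variable is at most $C|\Delta'z|^2+C|\Delta'z|\log N$, so its sub-exponential norm is $\preceq\delta$.

Splitting at $C\log N$ times that norm bounds its $k$th absolute moment by $k!\,v_Nb_N^{k-2}$ for all $k\ge2$, where $v_N\preceq\delta^3$ and $b_N\preceq\delta$. By Bernstein's inequality, its fold average deviates from its mean by at most $C(\sqrt{v_Nu/N}+b_Nu/N)$, except with probability $2e^{-u}$.

Take $u=Cd\log N$ and a union bound over $\Xi_N$ and an $N^{-5}$-net of the ball. The deviation is $\preceq\delta^{5/2}+\delta^3$. With probability tending to one, $\hat R_\xi$ is $N^2$-Lipschitz in $\Delta$, which extends the bound to the whole ball. □

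The next lemma is the only place where Assumption 2(b) is used.

**Lemma 3** (Few directions matter)**.** *There is a subspace $V$ of dimension $J$ such that, uniformly over $\xi\in\Xi_N$ and $\Delta\sim_V\bar\Delta$ with $|\Delta|\le\rho$,*

$$R_\xi(\Delta)-R_\xi(\bar\Delta)\preceq\delta^{3/2}J^{-1/2}+\delta^3 .$$

*Proof. Standardization.* Replacing $z$ by $\Sigma^{-1/2}z$ in the term $\Delta'z$ moves $\Delta$ by $O(\rho^2)$. By Lemma 2, this changes $R_\xi(\Delta)$ by $\preceq\delta^3$. The claim is invariant under rotations, so we may take $z=(z_a,z_b)$ as in Assumption 2.

*A label with small entropy.* Partition the range of $(\hat x,z_a)$ into cubes of side $N^{-3}$. Refine the partition by the sets $\{q(\hat x)\le\xi\}$ for $\xi\in\Xi_N$, and let $L$ be the cell containing $(\hat x,z_a)$. The cube index has at most $K+2$ integer coordinates, each with second moment $O(N^6)$. The refinement has $O(N)$ levels. Hence the Shannon entropy satisfies $H(L)\le C\log N$.

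*Entropy increment.* For a subspace $W$ of the $z_b$ coordinates, let $\gamma_W$ be its standard Gaussian measure and put

$$\mathcal D(W)=\mathrm{KL}\big(\mathrm{law}(L,\Pi_Wz_b)\ \big\|\ \mathrm{law}(L)\otimes\gamma_W\big).$$

Data processing bounds $\mathcal D(W)$ by its value on the whole space. That value is the mutual information between $L$ and $z_b$ plus the divergence in Assumption 2(b). Thus

$$0\le\mathcal D(W)\le H(L)+K\log N\le I_0:=C\log N .$$

For a frame $F$ orthogonal to $W$, the chain rule gives

$$\mathcal D(W\oplus F)-\mathcal D(W)=\mathrm{KL}\big(\mathrm{law}(L,\Pi_Wz_b,F'z_b)\ \big\|\ \mathrm{law}(L,\Pi_Wz_b)\otimes\mathrm N(0,I_2)\big).\tag{6}$$

Start from $W=\{0\}$ and add a frame whenever (6) exceeds $4I_0/J$. The process stops after at most $J/4$ additions. Let $V$ be the sum of the final $W$ and the $z_a$ coordinates, so $\dim V\le J$ for large $N$.

The squared Hellinger distance $\int(\sqrt{dP}-\sqrt{dQ})^2$ is at most the Kullback–Leibler divergence. The reference law in (6) does not depend on $F$. For any two frames $F,\bar F$ in $V^\perp$, the laws of $(L,\Pi_Wz_b,F'z_b)$ and $(L,\Pi_Wz_b,\bar F'z_b)$ are therefore within Hellinger distance $4\sqrt{I_0/J}$.

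*Comparison.* If $\Delta\sim_V\bar\Delta$, their components in $V^\perp$ have a common Gram matrix $\Gamma$. By polar decomposition, those components equal $F\Gamma^{1/2}$ and $\bar F\Gamma^{1/2}$ for frames $F,\bar F$ in $V^\perp$.

In both remainders, replace $(\hat x,z_a)$ by a fixed representative of its cell. The indicator in $\dot g_\xi(\hat x)$ is constant on cells, so this costs $O(N^{-3})$ in $L^2$. The two remainders become $f(L,\Pi_Wz_b,F'z_b)$ and $f(L,\Pi_Wz_b,\bar F'z_b)$ for the same function $f$. Cauchy–Schwarz gives

$$\Big|\int f\,d(P-Q)\Big|^2\le\int(\sqrt{dP}-\sqrt{dQ})^2\ \cdot\ 2\int f^2\,d(P+Q).$$

Both second moments are $\preceq\delta^3$ by Lemma 2, which proves the bound. Enlarging $V$ to dimension $J$ only shrinks the relation $\sim_V$. □

### A.3 Expansion and coverage

*Proof of Theorem 1.* Put $e_N=\delta^{5/2}+\delta^{5/4}N^{-1/4}$. The choice of $J$ makes both $\delta^{3/2}J^{-1/2}$ and $\delta\sqrt{J/N}$ of order $\delta^{5/4}N^{-1/4}$.

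*Matching error.* Lemmas 2 and 3 give $\mathrm{def}(\hat V)\preceq e_N$. Let

$$\Gamma=\Delta_0'(I-\Pi)\Delta_0,\qquad \Delta^\circ=\Pi\Delta_0+F\Gamma^{1/2},$$

with the frame $F$ of Step 3. Then $\Delta^\circ\sim_{\hat V}\Delta_0$, so $\hat R_\xi(\Delta^\circ)-\hat R_\xi(\Delta_0)\preceq e_N$. Since $\Delta_k=\Delta_0+E_k$,

$$\Delta_3'(I-\Pi)\Delta_4-\Gamma=\Delta_3'(I-\Pi)E_4+E_3'(I-\Pi)\Delta_0 .$$

The projection $\Pi$ depends only on folds 1 and 2. Each entry on the right is thus linear in $E_4$ or $E_3$, with a coefficient of norm $\preceq\delta$ that is independent of the corresponding fold. Lemma 1(ii) gives $|\hat\Gamma-\Gamma|\preceq\delta^3$. The matrix square root is $1/2$-Hölder, so

$$|\Delta^*-\Delta^\circ|\le|\Pi E_3|+|\hat\Gamma^{1/2}-\Gamma^{1/2}|\preceq\sqrt{J/N}+\delta^{3/2}.$$

This is $\preceq\delta^{5/4}$, so $|\Delta^*|\le3\rho$ with probability tending to one. Lemma 2 now yields

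$$\max_{\xi\in\Xi_N}|\hat R_\xi(\Delta^*)-\hat R_\xi(\Delta_0)|\preceq e_N.\tag{7}$$

*Linear term.* The definition of the remainder shows that (4) equals

$$P_2\,g_\xi(\varepsilon)-P_2[\dot g_\xi(\hat x)'E_3'z]+\hat R_\xi(\Delta^*)-\hat R_\xi(\Delta_0).$$

Given folds 1 and 3, truncation shows that the second average differs from $\langle A_\xi,E_3\rangle$ by $\preceq\delta N^{-1/2}\le\delta^3$. Lemmas 1(ii) and 2 give

$$\langle A_\xi-A_*,E_3\rangle\preceq\delta^3+\delta^2|\xi-\xi_*| .$$

Lemma 1(iii) replaces $\langle A_*,E_3\rangle$ by $P_3[z'\Sigma^{-1}A_*\varepsilon]$ at a cost $\preceq\delta^3$. Finally, $|g_\xi-g_{\xi_*}|\le C|q||\xi-\xi_*|$, so truncation gives $(P_2-\mathbb E)\{g_\xi(\varepsilon)-g_{\xi_*}(\varepsilon)\}\preceq\delta^2|\xi-\xi_*|$. Averaging over the four labelings, uniformly on $\Xi_N$,

$$\hat\Lambda(\xi)-\Lambda(\xi)-\frac1N\sum_i\psi_i\ \preceq\ e_N+\delta^2|\xi-\xi_*| .$$

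*Maximization.* The curvature in (3) absorbs the last term at a cost $\preceq\delta^4$, and the grid contains a point within $1/N$ of $\xi_*$. Hence

$$\hat p-p^\dagger-\frac1N\sum_i\psi_i\preceq e_N,\qquad \hat\xi-\xi_*\preceq e_N^{1/2}.\tag{8}$$

The second term of $e_N$ is the geometric mean of $\delta^{5/2}$ and $N^{-1/2}$. This proves (i). Under the condition in (ii) with $C$ large enough, the remainder in (8) is $o_p(N^{-1/2})$.

*Variance.* Coordinatewise truncation gives $\max_\xi|P_2[z\dot g_\xi(\hat x)']-A_\xi|\preceq\delta$. Lemmas 1 and 2 then give $|\hat H-\Sigma^{-1}A_*|\preceq\delta+e_N^{1/2}$. On fold 3, the Gram matrix is $O_p(1)$, $\max_i|\hat x_i|\preceq1$, and $\max_i|\hat x_i-\varepsilon_i|\preceq\delta$.

The fitted score therefore converges to $\psi+p^\dagger$ in empirical mean square. The fourth moment of $\psi$ is uniformly bounded, so $\hat\sigma^2-\mathrm{Var}(\psi)=o_p(1)$. Assumption 1(c) and the Berry–Esseen theorem give uniform coverage. □

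## B Proofs for the Limits

### B.1 A family of experiments

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Put $c_0=\phi(1)/\Phi(1)$ and $\xi_0=1+c_0\in(1,2)$. For a fair sign $w$ and mutually independent $(w,z,U)$, generate

$$y-bw=z'\gamma+w\,(c_0+U).\tag{9}$$

Then $\varepsilon=(w,\,w(c_0+U))'$ and $q=c_0+U$, whatever the value of $\gamma$. Since $\mathbb E\varepsilon=0$, adding an intercept does not change the target. If $U\sim\mathrm N(0,1)$, the cutoff is $\xi_0$ and the tipping fraction is $p_0=1-\Phi(1)$.

For $z\sim\mathrm N(0,I_d)$, the vectors $w_iz_i$ form a standard Gaussian matrix $X$ independent of the signs. The data are then equivalent to the signs and $(X,\,X\gamma+U)$, where $U$ now denotes the vector of $N$ errors.

Perturb the density of $U$ to $\phi(1+h)/(1+\bar h)$, where

$$h(u)=a\,e^{-(u-1)^2/(2\ell^2)}\cos\{\omega(u-1)\},\qquad \bar h=\int h\phi .\tag{10}$$

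For a normal variable $Z$ with variance $\sigma^2$ and any mean, completing the square gives

$$\big|\mathbb E\,e^{-Z^2/(2l^2)+i\omega Z}\big|\le\frac{l}{\sqrt{l^2+\sigma^2}}\exp\Big\{-\frac{\omega^2\sigma^2l^2}{2(\sigma^2+l^2)}\Big\}.\tag{11}$$

**Lemma 4** (Effect of a perturbation)**.** *Let $|a|\le1/2$, $\ell\in(0,1]\cup\{\infty\}$ and $\ell_1=\min(\ell,1)$. Suppose $\omega^2\ell_1^2\ge18\log N$ and $\omega\le N$. For large $N$, the law (9)–(10) satisfies Assumption 1, $|\bar h|\le|a|N^{-4}$, and*

$$p^\dagger=p_0+\{1+o(1)\}\,\frac{\phi(1)}{\xi_0}\,\frac a{\omega^2}.$$

*Proof.* The bound on $\bar h$ follows from (11). Put $G(s)=e^{-s^2/(2\ell^2)}\phi(1-s)$. Three integrations by parts in the first integral below, and two in the second, give

$$\int_0^\infty sG(s)\cos(\omega s)\,ds=-\frac{\phi(1)}{\omega^2}+O\Big(\frac1{\omega^3\ell_1}\Big),\qquad \int_0^\infty(\xi_0-s)G(s)\cos(\omega s)\,ds=O\Big(\frac1{\omega^2\ell_1}\Big).$$

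Since $\Lambda(\xi_0)=1-\mathbb E(\xi_0-q)_+/\xi_0$, the first formula gives the stated expansion for $\Lambda(\xi_0)$. The second shows that $\mathbb E[q\mathbf 1\{q\le\xi\}]$ is $O(|a|/(\omega^2\ell_1))$ at $\xi_0$. Its derivative is bounded below on $[1,2]$, so $\xi_*-\xi_0$ is of at most that order. By (3),

$$p^\dagger-\Lambda(\xi_0)=O\big(a^2/(\omega^4\ell_1^2)\big)=o(|a|/\omega^2).$$

The density of $U$ is within a factor of three of $\phi$, and $A_*=0$. These facts verify the rest of Assumption 1. □

We use two standard reductions. First, suppose two priors give tipping fractions at least $2t$ apart and data distributions within total variation $1/2$. Then every estimator errs by at least $t$ with probability at least $1/4$ under some law.

Second, let $\gamma\sim\mathrm N(0,T^2I)$, and let $M$ project onto the orthogonal complement of the columns of $X$. As $T\to\infty$, the total variation between $(X,X\gamma+U)$ and $(X,X\gamma+MU)$ tends to zero. It therefore suffices to compare the laws of $(X,MU)$.

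### B.2 The statistical bounds

*Proof of Theorem 2.* Shifting a normal $U$ by $c/\sqrt N$ raises $\Lambda(\xi_0)$, and hence $p^\dagger$, by order $N^{-1/2}$. For small $c$, the two samples are within total variation $1/2$. This gives the first term, which dominates when $d<\sqrt N$.

For $d\ge\sqrt N$, compare normal errors with (10) at

$$\ell=\sqrt{d/N},\qquad a=\sqrt\ell/2,\qquad \omega^2=18\log N/\ell^2 .$$

By Lemma 4, the tipping fractions differ by order $(d/N)^{5/4}/\log N$.

*Second moment.* Let $\mathcal L(U)=\prod_i\{1+h(U_i)\}/(1+\bar h)$. The likelihood ratio of $(X,MU)$ is $\mathbb E[\mathcal L(U)\mid X,MU]$ under normal errors. Its second moment is $\mathbb E[\mathcal L(U)\mathcal L(\bar U)]$, where $\bar U$ has $M\bar U=MU$ and an independent standard normal component in the column space of $X$.

Put $S=(U+\bar U)/2$ and $D=(U-\bar U)/2$. Given $X$, they are independent normal vectors with covariances $M+(I-M)/2$ and $(I-M)/2$. Their unconditional joint law is invariant under rotations of $\mathbb R^N$. It is therefore determined by the three independent quantities

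$$|D|^2\sim\tfrac12\chi^2_d,\qquad S_\parallel\sim\mathrm N(0,\tfrac12),\qquad |S_\perp|^2\sim\chi^2_{N-d}+\tfrac12\chi^2_{d-1},$$

where $S_\parallel$ and $S_\perp$ are the components of $S$ along and orthogonal to $D$.

*Comparison with independent coordinates.* Draw independently

$$\tau\sim\mathrm{Beta}\big(\tfrac d2,\tfrac{N-d}2\big),\qquad \bar\tau\sim\mathrm{Beta}\big(\tfrac{d-1}2,\tfrac{N-d}2\big),$$

and set $s^2=1-\bar\tau/2\in[1/2,1]$. Given these, let $D\sim\mathrm N(0,\tfrac\tau2I_N)$ and $S\sim\mathrm N(0,s^2I_N)$ be independent.

By the beta–gamma identity, this reproduces the joint law of $|D|^2$ and $|S_\perp|^2$. The only change is that $S_\parallel$ has variance $s^2$. The $\mathrm N(0,1/2)$ density is at most $\sqrt2$ times the $\mathrm N(0,s^2)$ density. The second moment is thus at most

$$\frac{\sqrt2}{(1+\bar h)^{2N}}\ \mathbb E\Big[\big(\mathbb E[\{1+h(S_1+D_1)\}\{1+h(S_1-D_1)\}\mid\tau,\bar\tau]\big)^N\Big].$$

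By (11), each linear term has conditional mean at most $N^{-3}$. The cross term is

$$h(S_1+D_1)h(S_1-D_1)=\frac{a^2}2e^{-\{(S_1-1)^2+D_1^2\}/\ell^2}\big\{\cos2\omega(S_1-1)+\cos2\omega D_1\big\}.$$

By (11) again, its conditional mean is at most

$$N^{-9}+\frac{a^2\ell}2\exp\Big\{-\frac{\omega^2\ell^2\tau}{\tau+\ell^2}\Big\}.$$

The inner expectation is therefore at most $1+4N^{-2}+\frac{d}{8N}\mathbf 1\{\tau<\ell^2/8\}$.

For $t<1$, $\mathbb P(\tau\le td/N)\le\exp\{\tfrac d2(1-t+\log t)\}$ (Dasgupta and Gupta, 2003, Lemma 2.2). At $t=1/8$ this is below $e^{-d/2}$. The second moment is consequently at most

$$\sqrt2\,\{1+o(1)\}\,(1+e^{d/8-d/2})=\sqrt2+o(1).$$

The total variation is at most $\tfrac12\{\sqrt2-1+o(1)\}^{1/2}<1/3$, and the two reductions finish the proof. □

*Proof of Proposition 1.* Use (9)–(10) with $\ell=\infty$ and $a=\pm1/2$. Let $\omega$ be the least multiple of $2\pi$ with $\omega^2\ge18(N/d)\log N$. The tipping fractions differ by order $d/(N\log N)$. Both error laws are symmetric, so $t_i=y_i-(b+c_0)w_i$ is a stratum effect plus a draw of $U$, independently of $w_i$.

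With probability tending to one, every stratum has $m\le2N/d$ observations. Up to a common factor and the normalization $(1+\bar h)^{-m}$, the density of its within-stratum contrasts is

$$\mathbb E\,k_\pm(\bar t+Z/\sqrt m),\qquad k_\pm(v)=\prod_{i=1}^m\{1\pm\tfrac12\cos\omega(t_i-v)\},$$

where $\bar t$ is the stratum mean and $Z\sim\mathrm N(0,1)$.

The functions $k_\pm$ are positive, have period $2\pi/\omega$, and are translates of each other. They have a common mean $\bar k$, which bounds all their Fourier coefficients. Both expectations therefore equal

$$\bar k\Big\{1+O\Big(\sum_{j\ge1}e^{-j^2\omega^2/(2m)}\Big)\Big\}=\bar k\{1+O(N^{-4})\}.$$

Multiplying over strata shows that the likelihood ratio tends to one uniformly. □

### B.3 The computational bound

*Proof of Theorem 3(i).* By the duality in (1), the sorting estimator is $\max_{\xi>0}P_Ng_\xi(\varepsilon-E'z)$. Here $P_N$ is the full-sample average and $E$ is the full-sample OLS error.

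Apply Lemma 2 with $B_0$ in place of the pilot. The remainder at $E$ is $\preceq\delta^2$. The linear term is

$$\langle P_N[z\dot g_\xi(\varepsilon)']-A_\xi,\,E\rangle+\langle A_\xi,E\rangle\preceq\delta^2$$

by truncation and Lemma 1. The sample criterion is $O_p(1)$-Lipschitz in $\xi$, so it is uniformly within $\preceq\delta^2$ of $\Lambda$.

The same argument applies on a slightly larger interval than $\Xi$. The criterion is concave in $1/\xi$, so (3) places its maximizer in that interval with probability tending to one. □

*Proof of Theorem 3(ii).* We may assume $\eta<\kappa-1/2$. Given the dimension $m$ in Assumption 3, put $N=\lceil m^{2/\eta}\rceil$, so that $m<d$. Define an acute angle $\theta_0$ and a frequency $\omega$ by

$$\sin\theta_0=\tfrac12\sqrt{d/N},\qquad \omega\sin\theta_0=\sqrt{8\pi m}.$$

We turn the pairs $(x_i,\varphi_i)$ into a sample from (9), up to a vanishing total variation error.

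*Hidden errors.* For each of $8N$ pairs, draw $t\sim\mathrm N(0,1)$ and accept $(t,x)$ with probability

$$\tfrac12+\tfrac14\cos(\omega t\cos\theta_0-\omega-\varphi).$$

With probability tending to one, at least $N$ are accepted. Append $d-m$ independent standard normal coordinates to each of the first $N$, forming $\mathsf T\in\mathbb R^{N\times(d+1)}$.

Let $U=\mathsf Tv$ for the unknown unit vector $v=(\cos\theta_0,\,-s'\sin\theta_0,\,0)'$. Averaging the acceptance probability over $\varphi$ shows that the $U_i$ are i.i.d. with density (10) and $\ell=\infty$. The amplitude is $a=e^{-1/2}/2$ for structured pairs and $a=0$ for uniform pairs. In both cases, the components of the rows orthogonal to $v$ are standard normal and independent of $U$.

*The column space.* Draw an acute angle $\theta$ with $\sin^2\theta\sim\mathrm{Beta}(\tfrac d2,\tfrac{N-d}2)$. This is the law of the angle between a fixed vector and a uniformly random $d$-dimensional subspace. Condition on $\theta\ge\theta_0$, an event whose probability tends to one.

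Combine the first column of $\mathsf T$ and one appended column, using a unit weight vector whose first entry is $\cos\theta/\cos\theta_0$. This produces an observed vector

$$u=U\cos\theta+G\sin\theta,$$

where $G\sim\mathrm N(0,I_N)$ is independent of $(U,\theta)$. Let $W$ be the orthogonal complement of $u$ within the column space of $\mathsf T$.

The subspace $W$ has dimension $d$. If $\bar\theta$ is the angle between $u$ and $U$, then $|\Pi_WU|=|U|\sin\bar\theta$. Splitting $G$ along and orthogonal to $U$ gives

$$\cot\bar\theta=\frac{|U|}{|G_\perp|}\cot\theta+\frac{G_\parallel}{|G_\perp|}.\tag{12}$$

The two coefficients are independent of $\theta$ and equal $1+O_p(N^{-1/2})$ and $O_p(N^{-1/2})$, respectively. By Stirling's formula and Scheffé's lemma,

$$\sqrt{2d}\,\Big\{\sqrt{d/(N-d)}\,\cot\theta-1\Big\}$$

converges to $\mathrm N(0,1)$ in total variation. On this scale, (12) is an affine map tending to the identity, because $d/N\to0$. Thus, given $U$, the law of $|\Pi_WU|^2/|U|^2$ is within $o_p(1)$ in total variation of $\mathrm{Beta}(\tfrac d2,\tfrac{N-d}2)$.

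Given $U$, the law of $W$ is also invariant under rotations fixing $U$. These rotations act transitively on subspaces with the same value of $|\Pi_WU|$. Hence $(U,W)$ is within $o(1)$ of a pair in which $W$ is uniform and independent of $U$.

*The regression.* Let $X=O(Z'Z)^{1/2}$, where $O$ is a uniformly random orthonormal basis of $W$ and $Z$ is an independent $N\times d$ standard Gaussian matrix. By polar decomposition, $(U,X)$ is within $o(1)$ of a pair in which $X$ is standard Gaussian and independent of $U$.

Draw $\gamma\sim\mathrm N(0,N^2I_d)$ and $\lambda$ uniformly from $[1\pm N^{-1/2}\log N]$. Since $U$ lies in the span of $u$ and $W$, the computable vector

$$\lambda\sqrt N\cos\theta\,\frac u{|u|}+X\gamma$$

equals $\lambda\nu U+X(\gamma-\gamma_0)$, where

$$\nu=\frac{\sqrt N\cos\theta}{|U|\cos\bar\theta}=1+O_p(N^{-1/2}),\qquad X\gamma_0=\lambda\nu\,\Pi_WU,\qquad|\gamma_0|=O_p(1).$$

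Conditional on all other variables, replacing $\gamma-\gamma_0$ by $\gamma$ costs $o_p(1)$ in total variation. Replacing $\lambda\nu$ by $\lambda$ then costs $o_p(1)$ as well. After adding independent fair signs as in Section B.1, the data are within $o(1)$ of a mixture of samples from (9) with errors $\lambda U$.

*Decision.* The laws in this mixture belong to $\mathcal P$. By (1), the scale $\lambda$ changes $p^\dagger$ by $O(N^{-1/2}\log N)$. By Lemma 4, the structured and uniform cases have tipping fractions separated by order

$$\omega^{-2}\asymp N^{-\eta/2}\,d/N .$$

This dominates both $N^{-1/2}\log N$ and $N^{-\eta}d/N$. Thresholding the supposed estimator distinguishes the two cases with advantage at least $1/3-o(1)$, in time polynomial in $m$. This contradicts Assumption 3. □
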